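\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\DeclareMathOperator{\range}{range}
\DeclareMathOperator{\poly}{poly}
\newcommand{\R}{\mathbb R}
\newcommand{\J}{\mathcal J}
\newcommand{\eps}{\varepsilon}

\title{Minimization of Nonconvex $\ell_q$-Functionals up to a Factor $1+\eps$ for Severely Ill-Posed Problems, with an Application to Analytical Ultracentrifugation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sparse regularization of an equation $Tg=f$ calls for a global minimizer of $\|f-Tg\|^2+\alpha\sum_n|g_n|^q$ with $0<q<1$. The problem is NP-hard, and guarantees for efficient methods usually require $T$ to be well conditioned on sparse vectors.

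We prove that severe ill-posedness also makes the problem tractable. Fix $\eps>0$ and a rational $q\in(0,1)$, and normalize the data. If the columns of $T$ sample a kernel that is analytic in one real parameter, then a minimizer up to the factor $1+\eps$ can be computed in time polynomial in the input length and in $1/\alpha$, with or without the constraint $g\ge0$. This covers the Lamm kernel of analytical ultracentrifugation with an analytic diffusion law.

For arbitrary matrices with singular values at most $\exp(-cn^\beta)$, the running time depends on $\alpha$ through $\exp((\log1/\alpha)^{1/\beta+o(1)})$. Under the exponential time hypothesis, the exponent $1/\beta$ is optimal for every constant factor, while for $q=0$ no computable rate of decay gives polynomial time.
\end{abstract}

\section{Introduction}

Integral equations of the first kind whose solutions consist of a few peaks are often regularized by an $\ell_q$-penalty with $0<q<1$. Stability and convergence rates are known for the global minimizers of the resulting functional, cf.~\cite{Gra,Zar}. Computing these minimizers is strongly NP-hard \cite{CGWY}, and iterative shrinkage only guarantees critical points, cf.~\cite{ABS,BLR}.

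Ehler \cite{Ehl} proposed to settle for minimization up to a constant factor. He obtained closed formulas for operators with a suitable bounded pseudo inverse. His application, analytical ultracentrifugation, is severely ill-posed and lies outside this theory. He treated it by a Landweber iteration with $q$-dependent shrinkage and left open how close the result is to the global minimum.

Other global guarantees also rely on good conditioning. They assume a restricted isometry property \cite{FL}, or they deteriorate with a restricted condition number \cite{AS}. For sparse least squares, Lin, Mirrokni, and Woodruff \cite{LMW} show that such a loss is unavoidable under a small-set expansion hypothesis. For positive spikes and special kernels there are recovery results without separation \cite{DDP,ETT}, and nonnegative systems admit sparse solutions with additive error \cite{BSZ}. These results do not bound the ratio to the minimum of the $\ell_q$-functional. If $T$ has $N$ columns and numerical rank $r$, two general approaches remain. One can inspect about $N^r$ supports. Or one can sparsify the solution of a convex problem, which may lose the factor $r^{1-q}$; see \cite{UB,YL} for this technique. Since $r$ grows as the regularization parameter $\alpha$ tends to zero, the first approach is not polynomial and the second gives no constant factor.

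We obtain the factor $1+\eps$, and we show that the degree of ill-posedness determines its cost. Fix $\eps>0$ and a rational $q\in(0,1)$. By polynomial time we mean polynomial in the input length and in $1/\alpha$, for normalized data.
\begin{itemize}
\item If the kernel is analytic in one real parameter, polynomial time suffices (Theorem \ref{thm:analytic}). Nothing is assumed about conditioning, separation, or the origin of the data, and the sign constraint used in ultracentrifugation may be imposed.
\item For arbitrary matrices with singular values at most $\exp(-cn^\beta)$, polynomial time suffices if $\beta>1$ (Theorem \ref{thm:general}). If $\beta<1$, it does not suffice for any constant factor, unless the exponential time hypothesis fails (Theorem \ref{thm:lower}).
\item Under the same hypothesis, no computable rate of decay gives polynomial time for $q=0$ (Theorem \ref{thm:lower}). Thus $0<q<1$ has a computational advantage over $q=0$, although both problems are NP-hard.
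\end{itemize}

Several ingredients are classical. Guessing large entries and treating small ones by convex programming is used for knapsack problems in \cite{FC}. Trimming lists of partial sums goes back to \cite{IK}, and merging them in a binary tree is used in \cite{JR}. The difficulty here is that a trimming error must be repaired by nonnegative coefficients of small total mass. We therefore measure errors in a Macbeath region \cite{Mac} of the feasible set, and we recompute this region after each group of coefficients has been fixed. For analytic kernels, theorems of Pisier and Warren then show that the lists stay short, whatever the shape of the region.

The paper is organized as follows. Section \ref{sec:problem} fixes the problem and the classes of operators. In Section \ref{sec:lists} we construct the lists, and Section \ref{sec:main} contains the algorithm and the main results. Lower bounds are proved in Section \ref{sec:lower}. We treat analytical ultracentrifugation in Section \ref{sec:auc} and conclude in Section \ref{sec:conclusion}.

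\section{Variational Problems and Ill-Posed Operators}\label{sec:problem}

\subsection{The Minimization Problem}
Let $T\in\R^{m\times N}$ have columns $T_n$, and let $f\in\R^m$. We write $\|\cdot\|$ for the Euclidean norm and $\|g\|_q^q=\sum_n|g_n|^q$. For $q=0$ this expression counts the nonzero entries. We minimize
\begin{equation}\label{eq:J}
\J_q(g)=\|f-Tg\|^2+\alpha\|g\|_q^q
\end{equation}
either over $\R^N$ or over all $g\ge0$. Every theorem below holds for both domains. An admissible $\hat g$ \emph{minimizes up to the factor} $\Lambda$ if $\J_q(\hat g)\le\Lambda\min\J_q$. Throughout, we suppose that
\begin{equation}\label{eq:normal}
\|T_n\|\le1,\qquad 1\le\|f\|\le2,\qquad 0<\alpha\le\tfrac12 .
\end{equation}
The first two conditions are obtained by rescaling. Under the usual parameter choices, $1/\alpha$ is then a power of the signal-to-noise ratio. If $\|f-Tg\|\le\frac12$, then $\|g\|_1\ge\frac12$ and hence $\|g\|_q^q\ge\frac12$. Therefore
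\begin{equation}\label{eq:range}
\alpha/2\le\min\J_q\le\J_q(0)\le4 .
\end{equation}

Unless stated otherwise, $q\in(0,1)$ is a fixed rational number, and constants may depend on it. Inputs are rational, algorithms are deterministic, and time is counted in bit operations. The symbol $\poly$ denotes a polynomial in the bit length of the input and in $1/\eps$. Its degree does not depend on $\eps$.

\begin{remark}
The iteration in \cite{Ehl} does not minimize \eqref{eq:J} up to a uniform factor. It starts at zero, and its shrinkage step annihilates all entries of modulus at most $t=(\alpha/2)^{1/(2-q)}$. For $T=\operatorname{diag}(1,t)$ and $f=(0,1)$, all iterates vanish. We have $\J_q(0)=1$, whereas $\J_q((0,1/t))=\alpha t^{-q}$ tends to zero with $\alpha$.
\end{remark}

\subsection{Severely Ill-Posed Operators}
We measure ill-posedness by the singular values $\sigma_1(T)\ge\sigma_2(T)\ge\dots$. A standard condition is
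\begin{equation}\label{eq:decay}
\sigma_n(T)\le\exp(-cn^\beta)\quad\text{for all }n,
\end{equation}
with fixed $c,\beta>0$.

Integral equations have more structure. For $\chi>1$, let $\mathcal B_\chi\subset\mathbb C$ be the open ellipse with foci $\pm1$ whose semi-axes add up to $\chi$. We call $T$ \emph{$\chi$-analytic} if
\[
T_n=a(s_n),\qquad s_n\in[-1,1],
\]
where $a:[-1,1]\to\R^m$ has a holomorphic extension to $\mathcal B_\chi$ with $\|a\|\le1$. The nodes $s_n$ are arbitrary and belong to the input. The function $a$ need not be known. By Bernstein's estimate \cite[Ch.~8]{Tre}, the $j$-th Chebyshev coefficient of $a$ has norm at most $2\chi^{-j}$. Analytic kernels thus correspond to the borderline $\beta=1$.

\section{Lists of Sparse Vectors}\label{sec:lists}
In this section, $A$ is a rational $m\times N$ matrix of rank at most $r$, where $r\ge1$. For rational $\rho,\mu>0$, we put
\[
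\mathcal C=\{y\in\R^m:\|f-y\|\le\rho\},\qquad
\Delta(\mu)=\{w\in\R^N:w\ge0,\ \|w\|_1\le\mu\}.
\]
Think of a vector $u\ge0$ as the part of a solution that has already been fixed. The errors that can be repaired with mass $2\mu$ form the set
\[
\mathcal F=\{z\in\range A:\ Au+z+Aw\in\mathcal C\text{ for some }w\in\Delta(2\mu)\}.
\]
Its Macbeath region at the origin is
\[
M(u,\mu)=\mathcal F\cap(-\mathcal F).
\]
This set is compact, convex, and symmetric, so it is nonempty exactly if it contains $0$. For rational data, membership is decided by two convex quadratic programs, which can be solved exactly in polynomial time \cite{KTK}.

\begin{lemma}\label{lem:exchange}
Suppose that $A(u+h)\in\mathcal C$ with $h\in\Delta(\mu)$. Let $0\le b\le h$ and $M=M(u,\mu)$. Then $Ab\in M$. If $\eta>0$ and $A(b'-b)\in\eta M$, then there is $w\in\Delta(2\mu)$ with
\[
A\Big(u+\frac{b'+(h-b)+\eta w}{1+\eta}\Big)\in\mathcal C .
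\]
\end{lemma}
\begin{proof}
The vectors $h\mp b$ lie in $\Delta(2\mu)$, which shows $\pm Ab\in\mathcal F$. Next, write $A(b'-b)=\eta z$ with $z\in M$, and choose $w\in\Delta(2\mu)$ with $Au+z+Aw\in\mathcal C$. The asserted point is the convex combination of $A(u+h)$ and $Au+z+Aw$ with weights $\frac1{1+\eta}$ and $\frac\eta{1+\eta}$.
\end{proof}

So $b$ can be exchanged for any $b'\ge0$ that is close to it with respect to $M$. We next count how many sparse vectors can be mutually far apart.

Given positive weights $\mathbf t=(t_1,\dots,t_k)$, a vector \emph{of type} $\mathbf t$ is a sum $\sum_{j=1}^kt_je_{n_j}$. Here the $e_n$ are the unit vectors, and indices may repeat. We say that $A$ \emph{lies on a curve} if there is a polynomial $P:\R\to\R^m$ of degree less than $r$ such that each column of $A$ is $P(s)$ or $-P(s)$ for some $s\in\R$.

Let $\mathcal N(X,Y)$ be the number of translates of $Y$ needed to cover $X$. We use two known results.
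\begin{itemize}
\item (Pisier \cite[Ch.~7]{Pis}) There is an absolute constant $C$ such that each symmetric convex body $M\subset\R^n$ admits a centered ellipsoid $\mathcal E$ with $\mathcal N(M,\kappa\mathcal E)\le e^{Cn/\kappa}$ and $\mathcal N(\mathcal E,\kappa M)\le e^{Cn/\kappa}$ for all $\kappa\ge1$.
\item (Warren \cite{War}) Given $h\ge k$ real polynomials of degree at most $r$ on $\R^k$, the set where none of them vanishes has at most $(Crh/k)^k$ connected components, with an absolute constant $C$.
\end{itemize}

\begin{lemma}\label{lem:count}
Let $M\subset\range A$ be nonempty, compact, convex, and symmetric, and let $0<\eta\le1$. Let $\mathbf t$ have $k$ entries, $1\le k\le r$, which take at most $L$ distinct values. Let $\mathcal L$ be a set of vectors of type $\mathbf t$ such that $Ab\in2M$ for $b\in\mathcal L$, and $A(b-b')\notin\eta M$ for distinct $b,b'\in\mathcal L$. Then $|\mathcal L|\le(5/\eta)^r$. If $A$ lies on a curve, then also
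\begin{equation}\label{eq:curvecount}
|\mathcal L|\le\Big(\frac{2rL}{k\eta}\Big)^{Ck}
\end{equation}
with an absolute constant $C$.
\end{lemma}
\begin{proof}
Let $n\le r$ be the dimension of the span of $M$. We may assume $n\ge1$. The sets $Ab+\frac\eta2M$ are disjoint and lie in $(2+\frac\eta2)M$. Comparing volumes gives the first bound.

For \eqref{eq:curvecount}, put $\kappa=r/k$. Choose coordinates on the span of $M$ in which Pisier's ellipsoid $\mathcal E$ is the Euclidean ball of radius $\sqrt n$, and extend them to linear functionals on $\R^m$. The cube $Q=[-1,1]^n$ lies in $\mathcal E$.

Round the coordinates of a point of $\mathcal E$ towards zero to multiples of $\kappa$. The result is $\kappa z$ with $z\in\mathbb Z^n$ and $\|z\|_1\le\|z\|^2\le n/\kappa^2$. With $l=\lfloor n/\kappa^2\rfloor$, the number of such $z$ is at most
\[
\binom{2n+l}{l}\le(3e\kappa^2)^{n/\kappa^2}\le e^{Cn/\kappa}.
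\]
This bounds $\mathcal N(\mathcal E,\kappa Q)$. Since $n/\kappa\le k$, we obtain
\begin{equation}\label{eq:cubes}
\mathcal N(2M,2\kappa^2Q)\le e^{Ck},\qquad \mathcal N(Q,\kappa M)\le e^{Ck}.
\end{equation}

Each point $Ab$, $b\in\mathcal L$, has the form $\sum_j\pm t_jP(s_j)$. At the price of a factor $2^ke^{Ck}$, we fix the signs and a translate $Q'$ of $2\kappa^2Q$ containing the points. They are then values of
\[
\Phi(s)=\sum_{j=1}^kt_j'P(s_j),\qquad s\in\R^k,
\]
where the $t_j'$ take at most $2L$ values. Choose a cubic grid of mesh $\eta/\kappa$ whose hyperplanes avoid these points. By \eqref{eq:cubes}, each cell is covered by $e^{Ck}$ translates of $\frac\eta2M$. Each translate contains at most one of the points. It remains to count the occupied cells.

At most $h\le5r\kappa^3/\eta$ grid hyperplanes meet $Q'$. Composing their affine equations with $\Phi$ gives $h$ polynomials in $s$ of degree less than $r$. Distinct occupied cells yield distinct patterns of nonzero signs of these polynomials. The set of $s$ that realize such a pattern is nonempty and open. It is invariant under the group $G$ of coordinate permutations that preserve $(t_j')$. A multinomial coefficient with $2L$ parts is at most $(2L)^k$, so
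\[
|G|\ge\frac{k!}{(2L)^k}\ge\Big(\frac{k}{2eL}\Big)^k .
\]
Now add the $k$ polynomials $\prod_{j\ne i}(s_i-s_j)$, $i=1,\dots,k$, which also have degree less than $r$. Each pattern is realized by a point with distinct coordinates. The images of this point under $G$ have differently ordered coordinates. Hence they lie in $|G|$ different components of the set where none of the $h+k$ polynomials vanishes. Different patterns give different components. By Warren's bound, the number of occupied cells is at most
\[
\frac1{|G|}\Big(\frac{Cr(h+k)}k\Big)^k\le\Big(\frac{C'L\kappa^5}{\eta}\Big)^k .
\]
Collecting the factors proves \eqref{eq:curvecount}.
\end{proof}

The division by $|G|$ is essential. Without it, we would have $r$ in place of $r/k$ in \eqref{eq:curvecount}, and our bound on the running time for analytic kernels would not be polynomial.

We now compute a list $\mathcal L(\mathbf t)$ for given $M=M(u,\mu)\ne\emptyset$ and $\eta$. Split $\{1,\dots,k\}$ recursively into two parts whose sizes differ by at most one, until singletons remain. To each node $X$ of this binary tree we assign the tolerance
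\[
\eta_X=\frac{\eta|X|^2}{3k^2}.
\]
For $k\ge2$ we have $\lfloor k/2\rfloor^2+\lceil k/2\rceil^2\le\frac59k^2$. Induction gives $\sum_X|X|^2\le3k^2$, and so $\sum_X\eta_X\le\eta$.

We process the tree from the leaves to the root. At a leaf $\{j\}$, the candidates are $t_je_1,\dots,t_je_N$. At any other node, they are the sums of one vector from the list of each child. We discard each candidate $b$ with $Ab\notin2M$. We go through the others in turn and keep $b$ unless $A(b-b')\in\eta_XM$ for a vector $b'$ kept before. The vectors kept form the list of $X$, and $\mathcal L(\mathbf t)$ is the list of the root. For the empty tuple, we put $\mathcal L(\mathbf t)=\{0\}$.

\begin{lemma}\label{lem:list}
Let $\mathbf t$ and $\eta$ be as in Lemma \ref{lem:count}.
\begin{enumerate}
\item[(a)] Let $b=\sum_jt_je_{n_j}$, and suppose that all partial sums $b_X=\sum_{j\in X}t_je_{n_j}$ satisfy $Ab_X\in M$. Then $A(b'-b)\in\eta M$ for some $b'\in\mathcal L(\mathbf t)$.
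\item[(b)] The root list has at most $(15/\eta)^r$ elements, and every list has at most $(15r^2/\eta)^r$ elements. If $A$ lies on a curve, every list has at most $(2rL/(k\eta))^{Ck}$ elements.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $\bar\eta_X\le\eta$ be the sum of the tolerances of $X$ and its descendants. We claim that the list of $X$ contains a vector $b_X'$ with $A(b_X'-b_X)\in\bar\eta_XM$. At a leaf, consider the candidate $c=b_X$. At a node with children $X_1,X_2$, consider $c=b'_{X_1}+b'_{X_2}$. In both cases $A(c-b_X)\in(\bar\eta_X-\eta_X)M$, so $Ac\in2M$. Thus some vector $b_X'$ in the list satisfies $A(b_X'-c)\in\eta_XM$. This proves the claim and (a).

Part (b) follows from Lemma \ref{lem:count}. In the last case, with $l=|X|$, it gives the bound
\[
\Big(\frac{6rLk^2}{l^3\eta}\Big)^{Cl}=\Big(\frac{6rL}{k\eta}\Big)^{Cl}\Big(\frac kl\Big)^{3Cl},
\]
and we use $l\le k$ and $(k/l)^l\le e^k$.
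\end{proof}
The construction takes time polynomial in the length of its input and in the size of the largest list.

\section{Main Results}\label{sec:main}
Given $\eps>0$, the operator will only matter up to the accuracy
\begin{equation}\label{eq:delta}
\delta=\frac{\min(\eps,1)}{160}\Big(\frac\alpha2\Big)^{1/2}\Big(\frac\alpha8\Big)^{1/q}.
\end{equation}

\begin{theorem}\label{thm:analytic}
Let $q\in(0,1)$ be rational, and let $\chi>1$. There is an algorithm that, given $\eps>0$ and an instance \eqref{eq:normal} with $\chi$-analytic $T$, minimizes $\J_q$ up to the factor $1+\eps$ in time
\[
\poly\cdot\,(1+1/\eps)^{C\log(1/\delta)},\qquad C=C(q,\chi).
\]
For fixed $\eps$, this is $\poly\cdot\,O(\alpha^{-C'\log(1+1/\eps)})$ with $C'=C'(q,\chi)$.
\end{theorem}

\begin{remark}
Large $\eps$ is allowed. Hence, for each $\gamma>0$, some constant factor is achieved in time $\poly\cdot\,\alpha^{-\gamma}$. This factor is independent of the data, the nodes, and $\alpha$.
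\end{remark}

\begin{theorem}\label{thm:general}
Let $q\in(0,1)$ be rational. There is an algorithm that, given $0<\eps\le1$ and any instance \eqref{eq:normal}, minimizes $\J_q$ up to the factor $1+\eps$ in time
\[
\poly\cdot\,(2r/\eps)^{Cr},\qquad r=\max\big(1,\#\{n:\sigma_n(T)>\delta\}\big),\quad C=C(q).
\]
Under \eqref{eq:decay} and for fixed $\eps$, this is $\poly\cdot\exp\big(O\big((\log\frac1\alpha)^{1/\beta}\log\log\frac4\alpha\big)\big)$. In particular, it is $\poly\cdot\,\alpha^{-o(1)}$ if $\beta>1$.
\end{theorem}

To prove both theorems, we first solve a constrained problem for the matrix $A$ and the ball $\mathcal C$ of Section \ref{sec:lists}. The method has two parameters, an integer $K\ge1$ and a rational number $\tau>0$. It searches for the $K$ largest coefficients, in groups of decreasing magnitude. The first groups need high accuracy but contain few coefficients. The later ones are large but need little accuracy.

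Put $p=\lceil1/q\rceil$ and, for $i\ge0$,
\[
\lambda_i=2^{2^i},\qquad k_i=\lfloor2K/\lambda_i\rfloor .
\]
Then $k_0=K$. Let $I$ be the first index with $k_I=0$. For $1\le i\le I$, we define
\[
\mu_i=2\lambda_i^pK\tau,\qquad \eta_i=2^{-i-3}\lambda_i^{-p},\qquad
W_i=\{2^{-i-1}\tau l:\ l=1,\dots,2^{i+1}\lambda_i^p\}.
\]

\medskip\noindent\textbf{The search.}
Start with the single vector $u=0$, and run the stages $i=I,I-1,\dots,1$.

At stage $i$, take each current vector $u$, and discard it if $M(u,\mu_i)$ is empty. Otherwise, for each tuple $\mathbf t$ of at most $\min(k_{i-1},r)$ weights from $W_i$, compute $\mathcal L(\mathbf t)$ with $M=M(u,\mu_i)$ and $\eta=\eta_i$. Replace $u$ by all vectors
\[
u+\frac{b'}{1+\eta_i},\qquad b'\in\bigcup_{\mathbf t}\mathcal L(\mathbf t).
\]
After stage $1$, solve one quadratic program for each remaining $u$ to find $w\in\Delta(2K\tau)$ with $A(u+w)\in\mathcal C$. If such a $w$ exists, replace it by a basic optimal solution of the linear program $\min\{\|w'\|_1:w'\ge0,\ Aw'=Aw\}$. It then has at most $r$ nonzero entries. Output $u+w$.

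\begin{proposition}\label{prop:correct}
Suppose that some $x\ge0$ satisfies $Ax\in\mathcal C$ and $\|x\|_q^q\le K\tau^q$. Then one of the outputs $\hat x\ge0$ satisfies
\[
A\hat x\in\mathcal C,\qquad
\|\hat x\|_q^q\le\|x\|_q^q+r^{1-q}(2K\tau)^q,\qquad
\|\hat x\|_1\le3K^{1/q}\tau .
\]
\end{proposition}
\begin{proof}
We may assume that $x$ has at most $r$ nonzero entries. Otherwise there is $z\ne0$ with $Az=0$, supported in the support of $x$. The function $t\mapsto\|x+tz\|_q^q$ is concave and nonnegative on the segment or half-line where $x+tz\ge0$. It attains its minimum at an endpoint, where the support is smaller.

Rank the entries as $x_{(1)}\ge x_{(2)}\ge\dots$, and let $x^{>k}$ be $x$ with the entries of rank at most $k$ set to zero. We have $x_{(j)}\le\tau(K/j)^{1/q}$, and therefore
\[
\|x^{>k}\|_1\le x_{(k+1)}^{1-q}\,K\tau^q\le K\tau\Big(\frac K{k+1}\Big)^{1/q-1}.
\]
Since $K/(k_i+1)\le\lambda_i$, it follows that
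\begin{equation}\label{eq:tails}
\|x^{>k_i}\|_\infty\le\lambda_i^p\tau,\qquad
\|x^{>k_i}\|_1\le\lambda_i^pK\tau,\qquad
\|x^{>k_0}\|_1\le K\tau .
\end{equation}

We prove the following for $i=I,\dots,0$. After the stages $I,\dots,i+1$, there are a current vector $u$ and vectors $v,d\ge0$ such that
\begin{equation}\label{eq:invariant}
\begin{gathered}
A(u+v+d)\in\mathcal C,\qquad v\le x^{>k_i},\qquad \|d\|_1\le2^{-i}K\tau,\\
\|u\|_s^s\le\sum_{j\le k_i}x_{(j)}^s\quad\text{for }s\in\{q,1\}.
\end{gathered}
\end{equation}
For $i=I$, take $u=d=0$ and $v=x$.

Assume \eqref{eq:invariant} for some $i\ge1$. By \eqref{eq:tails}, $h=v+d$ lies in $\Delta(\mu_i)$. Write $v=v'+v''$, where $v'$ is the part of $v$ on the positions whose rank in $x$ lies in $(k_i,k_{i-1}]$. Round the entries of $v'$ down to multiples of $2^{-i-1}\tau$, and call the result $b$. It has at most $\min(k_{i-1},r)$ nonzero entries, and by \eqref{eq:tails} they lie in $W_i$. Moreover, $\|v'-b\|_1\le2^{-i-1}K\tau$.

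Let $\mathbf t$ be the tuple of nonzero entries of $b$. By Lemma \ref{lem:exchange}, the set $M=M(u,\mu_i)$ is nonempty and contains $Ab_X$ for all partial sums $b_X$. Lemma \ref{lem:list} provides $b'\in\mathcal L(\mathbf t)$ with $A(b'-b)\in\eta_iM$; if $b=0$, we take $b'=0$. Lemma \ref{lem:exchange} then gives $w\in\Delta(2\mu_i)$ such that
\[
\tilde u=u+\frac{b'}{1+\eta_i},\qquad
\tilde v=\frac{v''}{1+\eta_i},\qquad
\tilde d=\frac{d+(v'-b)+\eta_iw}{1+\eta_i}
\]
satisfy $A(\tilde u+\tilde v+\tilde d)\in\mathcal C$. Stage $i$ produces $\tilde u$, and we have $\tilde v\le x^{>k_{i-1}}$. Since $2\eta_i\mu_i=2^{-i-1}K\tau$,
\[
\|\tilde d\|_1\le(2^{-i}+2^{-i-1}+2^{-i-1})K\tau=2^{-(i-1)}K\tau .
\]
Finally, $b'$ has type $\mathbf t$, so subadditivity gives $\|b'\|_s^s\le\|b\|_s^s\le\sum_{k_i<j\le k_{i-1}}x_{(j)}^s$. This proves \eqref{eq:invariant} for $i-1$.

For $i=0$, we obtain $v+d\in\Delta(2K\tau)$. The last step of the search therefore succeeds for this $u$ and outputs $\hat x=u+w$. As $w$ has at most $r$ nonzero entries, H\"older's inequality yields $\|w\|_q^q\le r^{1-q}(2K\tau)^q$. Also, $\|\hat x\|_1\le\|x\|_1+2K\tau\le3K^{1/q}\tau$.
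\end{proof}

For the running time, put $H(\theta)=\theta\log(2/\theta)$ if $0<\theta\le1$, and $H(\theta)=\log(2\theta)$ if $\theta\ge1$.

\begin{proposition}\label{prop:time}
Up to a factor polynomial in $r$ and in the input length, the search takes time $(2Kr)^{Cr}$. If $A$ lies on a curve, this can be replaced by $\exp(CrH(K/r))$. Here $C=C(q)$.
\end{proposition}
\begin{proof}
All vectors $u$ are built from the weights in the sets $W_i$ and the factors $(1+\eta_i)^{-1}$, so their bit lengths are polynomial. We have $|W_i|\le\lambda_i^{p+2}$ and $\eta_i^{-1}\le\lambda_i^{p+2}$.

By Lemma \ref{lem:list}, one vector has at most $\lambda_i^{Cr}$ successors at stage $i$. They are computed in time $(r\lambda_i)^{Cr}$, up to the polynomial factor. Since $\lambda_{I-1}\le2K$, we have $\prod_{i\le I}\lambda_i\le\lambda_I^2\le(2K)^4$. This gives the first bound.

Now let $A$ lie on a curve. Put $\theta=K/r$ and $\xi_i=\min(1,2\theta/\lambda_{i-1})$. The tuples at stage $i$ have length $k\le r\xi_i$. For each $k\ge1$, their number and the sizes of their lists are at most $(\lambda_ir/k)^{Ck}$. This expression increases with $k$ on $(0,r]$, because $\lambda_i\ge4$. The total time is thus bounded by a polynomial factor times
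\[
\exp\Big(Cr\sum_{i\ge1}\xi_i\log\frac{\lambda_i}{\xi_i}\Big).
\]
If $\theta\le1$, the sum equals
\[
\sum_{i\ge1}\frac{2\theta}{\lambda_{i-1}}\log\frac{\lambda_{i-1}^3}{2\theta}\le C\theta\log\frac2\theta .
\]
Let $\theta>1$. The indices with $\lambda_{i-1}\le2\theta$ contribute $\sum\log\lambda_i\le4\log(2\theta)$. For the other indices, $\xi_i<1$ decreases at least by the factor $2$ at each step, and $\lambda_i=(2\theta/\xi_i)^2$. They contribute
\[
\sum\xi_i\Big(2\log(2\theta)+3\log\frac1{\xi_i}\Big)\le C\log(2\theta).\qedhere
\]
\end{proof}

It remains to approximate $T$ and to combine the two propositions.

\begin{proof}[Proof of Theorems \ref{thm:analytic} and \ref{thm:general}]
We first compute a rational matrix $A$ of rank at most $r$ with
\begin{equation}\label{eq:approx}
\|T_n-A_n\|\le2\delta\quad\text{for all }n.
\end{equation}
For Theorem \ref{thm:general}, we truncate a sufficiently accurate numerical singular value decomposition at the level $\frac32\delta$ and keep it in factored form. For Theorem \ref{thm:analytic}, Bernstein's estimate gives $r=O(\log(1/\delta))$ such that the Chebyshev expansion of $a$, truncated below degree $r$, has error at most $\delta$. We minimize the convex function $\max_n\|T_n-P(s_n)\|$ over the polynomials $P$ of degree less than $r$ whose Chebyshev coefficients have norm at most $2$. The ellipsoid method \cite{GLS} does this to accuracy $\delta$ in time $\poly$. We put $A_n=P(s_n)$, so that $A$ lies on a curve.

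For minimization over $\R^N$, we pass to the matrices $(T,-T)$ and $(A,-A)$ and to nonnegative vectors $(x^+,x^-)$. This preserves the minimum, the rank, and the property of lying on a curve. Returning to $g=x^+-x^-$ does not increase the functional. We may therefore assume that the domain is $g\ge0$.

Let $x$ be a minimizer, and put
\[
\J^*=\J_q(x),\quad \rho_*=\|f-Tx\|,\quad S=\max(\|x\|_q^q,\tfrac12),\quad
R=\Big(\frac8\alpha\Big)^{1/q},\quad \omega=\frac{\min(\eps,1)}{20}.
\]
By \eqref{eq:range} and \eqref{eq:delta}, we have $\alpha S\le\J^*\le4$, $\|x\|_1\le R$, and $8\delta R\le\omega\sqrt{\J^*}$. We choose the parameters of the search as follows.
\begin{itemize}
\item Let $K=\lceil r(16/\eps)^{1/(1-q)}\rceil$.
\item Let $\tau$ be the least integer power of two with $K\tau^q\ge S$. Then $K\tau^q\le2S$ and $K^{1/q}\tau\le R$.
\item Let $j$ be the integer with $2^{-j}\le\sqrt{\J^*}<2^{1-j}$. Let $\rho$ be the least multiple of $\omega2^{-j}$ with $\rho\ge\rho_*+2\delta R$.
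\end{itemize}
The numbers $\tau$ and $\rho$ are unknown, but they range over only $O(\log\frac1\alpha)$ and $O(\frac1\omega\log\frac1\alpha)$ values. We run the search for all of them.

For the correct values, \eqref{eq:approx} gives $Ax\in\mathcal C$. Proposition \ref{prop:correct} provides an output $\hat x$ with
\[
\alpha\|\hat x\|_q^q\le\alpha\|x\|_q^q+4(r/K)^{1-q}\alpha S\le\alpha\|x\|_q^q+\tfrac\eps4\J^*
\]
and $\|\hat x\|_1\le3R$. Using \eqref{eq:approx} again,
\[
\|f-T\hat x\|\le\rho+6\delta R\le\rho_*+8\delta R+\omega\sqrt{\J^*}\le\rho_*+2\omega\sqrt{\J^*}.
\]
As $\rho_*\le\sqrt{\J^*}$, the square of the right side is at most $\rho_*^2+5\omega\J^*\le\rho_*^2+\frac\eps4\J^*$. Hence $\J_q(\hat x)\le(1+\frac\eps2)\J^*$. We evaluate $\J_q$ at all outputs with relative error $\omega$ and return the best one. It minimizes up to the factor $1+\eps$.

The first bound in Proposition \ref{prop:time} gives the running time in Theorem \ref{thm:general}. For Theorem \ref{thm:analytic} we use the second. If $K=1$, then $rH(K/r)=\log(2r)$, and the time is $\poly$. Otherwise $K/r\le2(16/\eps)^{1/(1-q)}$. Since $H(\theta)\le C\log(1+\theta^{1-q})$ for all $\theta>0$, we get $H(K/r)\le C\log(1+1/\eps)$. Together with $r=O(\log(1/\delta))$, this completes the proof.
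\end{proof}

\begin{remark}\label{rem:grid}
For an analytic kernel, one may also allow all finite sums of point masses on $[-1,1]$, without a grid. Only sums of total variation at most $R$ compete for the infimum, and $a$ is Lipschitz continuous with a constant that depends only on $\chi$. Move each point mass to the nearest node of a grid whose mesh is a small multiple of $\delta$. This changes the residual by at most $\delta R$ and does not increase the penalty. By the estimates above, $O(1/\delta)$ equidistant nodes capture the infimum up to the factor $1+\eps$. For fixed $\eps$, this number is polynomial in $1/\alpha$.
\end{remark}

\section{Lower Bounds}\label{sec:lower}
We now show that the role of the singular values, and of the assumption $q>0$, is not an artifact of the method. The \emph{exponential time hypothesis} (ETH) states that, for some $c>0$, satisfiability of 3-CNF formulas with $n$ clauses cannot be decided in time $O(2^{cn})$, cf.~\cite{IPZ}. Its strengthening \emph{Gap-ETH} states the same for distinguishing satisfiable formulas from those in which every assignment violates at least $cn$ clauses, cf.~\cite{Din,MaR}.

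\begin{theorem}\label{thm:lower}
The following holds for instances satisfying \eqref{eq:normal}.
\begin{enumerate}
\item[(i)] Assume ETH. Let $q\in(0,1)$ be rational, $c,\beta>0$, and $0<\gamma<1/\beta$. No algorithm minimizes $\J_q$ up to a constant factor for all $T$ satisfying \eqref{eq:decay} in time $\poly\cdot\exp(O((\log\frac1\alpha)^\gamma))$. In particular, time polynomial in the input length and in $1/\alpha$ is impossible if $\beta<1$.
\item[(ii)] Assume Gap-ETH. Let $q\in(0,1)$ be rational and $\chi>1$. There are $\eps,\gamma>0$ such that no algorithm minimizes $\J_q$ up to the factor $1+\eps$ for all $\chi$-analytic $T$ in time $\poly\cdot\,\alpha^{-\gamma}$.
\item[(iii)] Assume ETH. Let $(\bar\sigma_n)$ be a computable nonincreasing sequence of rational numbers in $(0,1]$. No algorithm minimizes $\J_0$ up to a constant factor for all $T$ with $\sigma_n(T)\le\bar\sigma_n$ in time polynomial in the input length and in $1/\alpha$.
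\end{enumerate}
\end{theorem}

The proof uses projection games. Such a game consists of a bipartite graph with edge set $E$, a label set $\Sigma=\{1,\dots,|\Sigma|\}$, and, for each edge $e$, a set $R_e\subset\Sigma^2$ of allowed pairs in which the first label determines the second. Its \emph{value} is the largest fraction of edges that receive an allowed pair under a labeling of the vertices. The \emph{$\vartheta$-gap problem} is to distinguish value $1$ from value at most $\vartheta$. We need three facts.
\begin{enumerate}
\item[(G1)] For each $\vartheta>0$, satisfiability of 3-CNF formulas with $n$ clauses reduces in polynomial time to the $\vartheta$-gap problem with $|E|\le n^{1+o(1)}$ and bounded $|\Sigma|$, see \cite{MoR}.
\item[(G2)] Under Gap-ETH, there are $\vartheta<1$ and $c'>0$ such that the $\vartheta$-gap problem with $|\Sigma|=7$ cannot be solved in time $O(2^{c'|E|})$. This follows by joining each clause to its variables.
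\item[(G3)] Under ETH, for each $\vartheta\in(0,1)$ and each computable $F$, the $\vartheta$-gap problem cannot be solved in time $F(|E|)|\Sigma|^{O(1)}$. For some $\vartheta<1$ this is the main result of \cite{GLRSW}, after joining each constraint to its variables. Parallel repetition \cite{Rao} extends it to every $\vartheta$.
\end{enumerate}

Following the idea of \cite{ABSS}, we encode a game by linear equations. Fix a map $\varphi:\Sigma\to[0,1]^D$. The unknown is $x=(x_e)_{e\in E}$ with $x_e\in\R^{R_e}$. For an endpoint $w$ of $e$, let $x_{e,w}\in\R^\Sigma$ be the marginal of $x_e$ at $w$. For each vertex $w$, fix an incident edge $e(w)$. The system $Bx=b$ consists of the equations
\[
\sum_{\pi\in R_e}x_e(\pi)=1,\qquad
\sum_{l\in\Sigma}\big(x_{e,w}(l)-x_{e(w),w}(l)\big)\varphi(l)=0
\]
for all edges $e$ and both endpoints $w$. The matrix $B$ has $r=(1+2D)|E|$ rows, $N\le|E||\Sigma|$ columns, and entries in $[-1,1]$. If the value is $1$, the system has a solution with $|E|$ entries equal to one and all others zero.

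\begin{lemma}\label{lem:sound}
Consider the implication
\begin{equation}\label{eq:sound}
\|x\|_q^q\le\Lambda|E|\ \text{ and }\ \|Bx-b\|\le\zeta\ \text{ for some }x\in\R^N
\quad\Longrightarrow\quad\text{the value exceeds }\vartheta.
\end{equation}
\begin{enumerate}
\item[(a)] Let $q\in(0,1)$, and let $\varphi(l)$ be the $l$-th unit vector. For each integer $\Lambda\ge1$, there are $\zeta,\vartheta\in(0,1)$ such that \eqref{eq:sound} holds for all games.
\item[(b)] For the same $q$ and $\varphi$ and each $\vartheta<1$, there are $\Lambda>1$ and $\zeta\in(0,1)$ such that \eqref{eq:sound} holds for all games.
\item[(c)] Let $q=0$, let $\Lambda\ge1$ be an integer, and let $\varphi(l)=((l/|\Sigma|)^j)_{0\le j<4\Lambda}$. There are $\zeta_0,\vartheta\in(0,1)$ such that \eqref{eq:sound} holds for all games with $\zeta=\zeta_0(2|\Sigma|)^{-4\Lambda}$.
\end{enumerate}
\end{lemma}
\begin{proof}
We treat (a) and (c) together. Put
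\[
\theta_1=(4\Lambda)^{-1/(1-q)},\qquad \theta=(\theta_1/(2\Lambda))^{1/(1-q)}\le\theta_1,
\]
and choose a rational number $0<\zeta_0\le\theta/4$. In case (a), let $\zeta=\zeta_0$. Call an edge good if $\|x_e\|_q^q\le2\Lambda$. At least half of the edges are good, and their marginals obey the same bound.

For good edges $e,e'$ at a vertex $w$, we claim that
\begin{equation}\label{eq:marginals}
\|x_{e,w}-x_{e',w}\|_\infty\le2\zeta_0 .
\end{equation}
In case (a), this follows by comparing both marginals with $x_{e(w),w}$. In case (c), the difference is supported on at most $4\Lambda$ points $l/|\Sigma|$, and its moments of order less than $4\Lambda$ have modulus at most $2\zeta$. The coefficient vector of each Lagrange polynomial for these points has $\ell_1$-norm at most $(2|\Sigma|)^{4\Lambda}$. Testing with these polynomials gives \eqref{eq:marginals}.

Let $e=(w,w')$ be good. We use the inequality $\|y\|_1\le\|y\|_\infty^{1-q}\|y\|_q^q$ twice. The entries of $x_{e,w'}$ add up to at least $\frac12$, so $|x_{e,w'}(l')|\ge\theta_1$ for some $l'$. Hence $|x_e(l,l')|\ge\theta$ for some $(l,l')\in R_e$. Since $l$ determines $l'$, we have $x_{e,w}(l)=x_e(l,l')$.

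At each vertex incident with a good edge, select one such edge. List the labels at which its marginal has modulus at least $\theta/2$. There are at most $n_0=2\Lambda(2/\theta)^q$ of them. By \eqref{eq:marginals}, $l$ and $l'$ are listed at $w$ and $w'$. If each vertex picks a listed label independently and uniformly, each good edge is satisfied with probability at least $n_0^{-2}$. We may take $\vartheta=n_0^{-2}/3$.

For (b), put $\Lambda=1+\zeta$. Every edge has $\|x_e\|_q^q\ge\|x_e\|_1^q\ge1-\zeta$. By Markov's inequality, all but a fraction $2\sqrt\zeta$ of the edges have $\|x_e\|_q^q\le1+\sqrt\zeta$. For these edges,
\[
\|x_e\|_\infty^{1-q}\ge\frac{1-\zeta}{1+\sqrt\zeta},\qquad \|x_e\|_1\le(1+\sqrt\zeta)^{1/q},
\]
and the entries of $x_e$ add up to at least $1-\zeta$. For small $\zeta$, each such $x_e$ therefore has $\ell_1$-distance at most $\frac18$ from the indicator of an allowed pair. Marginals at a common vertex differ by at most $2\zeta$ in each entry, so these pairs are consistent. The value is at least $1-2\sqrt\zeta$, which exceeds $\vartheta$ for small $\zeta$.
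\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
Take rational parameters for which \eqref{eq:sound} holds. For a rational $\kappa\in(0,1]$ and $\nu=\lfloor|E|^{1/2}\rfloor$, put
\[
T=\kappa B,\qquad f=b/\nu,\qquad \alpha=\frac{\kappa\zeta^2}{2\Lambda|E|^2}.
\]
Each choice of $\kappa$ below gives $\|T_n\|\le1$, so \eqref{eq:normal} holds. With $x=\kappa\nu g$ and $\alpha'=\alpha\nu^{2-q}\kappa^{-q}$, we have
\[
\nu^2\J_q(g)=\|b-Bx\|^2+\alpha'\|x\|_q^q,\qquad \Lambda\alpha'|E|\le\zeta^2 .
\]
If the value is $1$, some $g\ge0$ has $\nu^2\J_q(g)=\alpha'|E|$. If the value is at most $\vartheta$, then \eqref{eq:sound} gives $\nu^2\J_q(g)>\Lambda\alpha'|E|$ for all $g\in\R^N$. Minimization up to any fixed factor less than $\Lambda$ thus solves the $\vartheta$-gap problem, on either domain.

(i) Choose an integer $\Lambda$ larger than the factor of the algorithm, and use Lemma \ref{lem:sound}(a) and (G1). Since $\sigma_1(B)\le rN$ and $B$ has $r$ rows, \eqref{eq:decay} holds if $\kappa rN\le\exp(-cr^\beta)$. This can be achieved with $\log(1/\alpha)=O(r^\beta)\le n^{\beta+o(1)}$. The algorithm would decide satisfiability in time $\exp(n^{\beta\gamma+o(1)})=2^{o(n)}$.

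(ii) Use (G2) and Lemma \ref{lem:sound}(b). Take the nodes $s_n=n/N$. On $\mathcal B_\chi$, the $n$-th Lagrange polynomial has modulus at most
\[
\frac{(\chi+1)^{N-1}N^{N-1}}{(n-1)!\,(N-n)!}\le(2e(\chi+1))^N .
\]
Interpolating the columns shows that $T$ is $\chi$-analytic if $\kappa rN(2e(\chi+1))^N\le1$. This can be achieved with $\log(1/\alpha)=O(|E|)$. For $1+\eps<\Lambda$ and small $\gamma$, the algorithm would contradict (G2).

(iii) Choose $\Lambda$ as in (i), and use Lemma \ref{lem:sound}(c) with $\kappa=\bar\sigma_r/(rN)$. Now $r=(1+8\Lambda)|E|$ does not depend on $\Sigma$. Both $1/\alpha$ and the time to construct the instance are at most $F(|E|)|\Sigma|^{O(1)}$ for a computable $F$. The algorithm would contradict (G3).
\end{proof}

\section{Analytical Ultracentrifugation}\label{sec:auc}
In a sedimentation velocity experiment, a species with sedimentation coefficient $s$ has a concentration profile $c_s(y,t)$. Here $y\in[y_-,y_+]\subset(0,\infty)$ is the radius and $t$ is time. The profile solves the Lamm equation
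\[
\partial_tc=\frac1y\,\partial_y\Big(y\big(D(s)\,\partial_yc-s\Omega^2y\,c\big)\Big),\qquad c(\cdot,0)=1,
\]
with vanishing flux at $y_\pm$, where $\Omega$ is the rotor speed. The observed signal is a nonnegative superposition of these profiles, cf.~\cite{Ehl,Sch}.

We suppose that $s$ ranges over a compact interval on which $D$ is positive and real analytic. This includes constant diffusion. On intervals in $(0,\infty)$, it also includes the law $D(s)\propto s^{-1/2}$, which belongs to a constant frictional ratio. Measurements are taken at arbitrary points $(y_i,t_i)$, $i=1,\dots,m$, with $t_i\in[t_-,t_+]\subset(0,\infty)$. The kernel is
\[
a(s)=m^{-1/2}\big(c_s(y_i,t_i)\big)_{i=1}^m .
\]

\begin{proposition}\label{prop:lamm}
The function $a$ has a bounded holomorphic extension to a complex neighborhood of the $s$-interval. The neighborhood and the bound do not depend on $m$ or on the measurement points.
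\end{proposition}
\begin{proof}
This is the standard argument for analytic semigroups. Let $V=H^1(y_-,y_+)$, and let $|\cdot|_0$ be the norm of $L_2(y\,dy)$. The weak form of the equation is $\partial_tc+\mathcal A_sc=0$, where $\mathcal A_s:V\to V^*$ is given by
\[
\langle\mathcal A_su,v\rangle=\int_{y_-}^{y_+}\big(D(s)u'-s\Omega^2yu\big)\,\overline{v'}\,y\,dy .
\]
On a small bounded complex neighborhood $U$ of the interval, $D$ is holomorphic, $|D|$ is bounded above and away from zero, and $|\arg D|\le\pi/8$.

Let $z_0>0$ and $|\arg(z-z_0)|\le2\pi/3$. Then $|z|\ge z_0/2$, and $z$ and $D(s)$ lie in a common sector of opening $2\pi/3+\pi/8<\pi$. Consequently,
\[
|\langle(z+\mathcal A_s)u,u\rangle|\ge c\big(|z||u|_0^2+|u'|_0^2\big)-C|u|_0|u'|_0
\]
for $s\in U$, with constants independent of $z_0$. For large $z_0$, the right side is at least $c'\|u\|_V^2$. By the Lax--Milgram theorem, $(z+\mathcal A_s)^{-1}:V^*\to V$ exists and is uniformly bounded. It is holomorphic in $s$ because $\mathcal A_s$ is.

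For real $s$, the solution is
\[
c_s(\cdot,t)=\frac1{2\pi i}\int_\Gamma e^{zt}(z+\mathcal A_s)^{-1}1\,dz,
\]
where $\Gamma$ consists of the rays $\arg(z-z_0)=\pm2\pi/3$. The integral converges in $V$, uniformly for $s\in U$ and $t\in[t_-,t_+]$. Point evaluations are uniformly bounded on $V$, and the claim follows.
\end{proof}

After an affine change of $s$ and division by a constant, $a$ is therefore holomorphic and bounded by $1$ on some ellipse $\mathcal B_\chi$. The parameter $\chi$ depends only on the physical setting. Theorem \ref{thm:analytic} and Remark \ref{rem:grid} apply, including the constraint $g\ge0$. The profiles are only available numerically, but this does no harm. The proof of the theorem uses $T$ only through \eqref{eq:approx} and through the values of $\J_q$ at vectors of $\ell_1$-norm at most $3R$. So it suffices to supply the columns with an error that is a small multiple of $\delta$.

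\section{Conclusion}\label{sec:conclusion}
For fixed $\eps$ and rational $q\in(0,1)$, the nonconvex functional \eqref{eq:J} can be minimized up to the factor $1+\eps$ in time polynomial in the input length and in $1/\alpha$, provided that the kernel is analytic in one parameter or the singular values satisfy \eqref{eq:decay} with $\beta>1$. This gives a global guarantee for the ultracentrifugation problem that motivated \cite{Ehl}. Under ETH, even constant factors are out of reach in polynomial time if $\beta<1$. The same holds for $q=0$ when only a rate of decay is prescribed.

Some questions remain. For matrices that satisfy \eqref{eq:decay} with $\beta=1$ but do not come from an analytic curve, our bound is $\poly\cdot\,\alpha^{-O(\log\log(4/\alpha))}$, and we do not know whether it can be made polynomial. Kernels with two parameters, such as independent sedimentation and diffusion coefficients, are not covered by Theorem \ref{thm:analytic}. Finally, the constants in our exponents are large, and we have not implemented the search. A version fit for laboratory software would need much shorter lists.

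\end{document}
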